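# Kinks of the Efficient $(\mu,\sigma^2)$-Set under Position Limits: Their Maximal Number and the Complexity of Detecting Them

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $n$ securities have expected returns $M'=(\mu_1,\dots,\mu_n)$ and covariance matrix $\mathcal C$. All covariance matrices in this paper are positive definite. A portfolio $X$ is chosen from a polytope $P$; its mean is $\mu(X)=M'X$ and its variance is $\sigma^2(X)=X'\mathcal CX$. The efficient portfolios are the solutions $X(\lambda)$ of

$$\min_X\{X'\mathcal CX-\lambda M'X\mid X\in P\},\qquad \lambda\ge0. \tag{1.1}$$

Their $(\mu,\sigma^2)$ points form the efficient frontier (e.f.), a convex curve made of finitely many parabolic arcs; cf. H.M. Markowitz (1987). A **kink** is a point of the e.f., other than its endpoints, where the left and right derivatives differ.

J. Kriens, L.W.G. Strijbosch and J. Vörös (KSV below) give conditions that decide whether a given corner portfolio of a nondegenerate model is a kink. If the only constraints are the budget and nonnegativity, all securities held at a kink have the same expected return. There are then at most $n-2$ kinks, located among the numbers $\mu_j$, and differentiability of the whole curve can be checked in polynomial time.

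We ask what remains of these conclusions when no security may take more than a fixed share of the capital:

$$\sum_{j=1}^n x_j=1,\qquad 0\le x_j\le \frac1K. \tag{1.2}$$

Here $n\ge3$ and $K$ is an integer with $1\le K\le n-1$. The vertices of (1.2) are the $\binom nK$ **equally weighted portfolios** of $K$ securities. We prove the following.

a. The largest possible number of kinks under (1.2) is exactly $\binom nK-2$. For given $M$, some $\mathcal C$ attains this number iff $M$ ranks the equally weighted portfolios lexicographically.

b. With $K$ part of the input, deciding whether the e.f. is differentiable is coNP-complete, and counting the kinks is #P-complete. For fixed $K$ both problems are polynomial. Under the exponential time hypothesis the exponent cannot be $o(K)$.

c. If a riskless asset can be held in any amount, and the $n$ risky securities have arbitrary positive upper limits and cannot be sold short, the largest possible number of kinks is exactly $2^{n-1}-1$. When all expected returns exceed the interest rate, we also determine the returns and limits for which this number can be attained.

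Sections 2 and 3 contain the lemmas. Statement a is proved in section 4 and statement b in section 5. Section 6 discusses earlier work, and section 7 treats the riskless asset.

## 2 Stops and kinks

A portfolio $X\in P$ equals $X(\lambda)$ iff

$$(2\mathcal CX-\lambda M)'(Z-X)\ge0\quad\text{for all }Z\in P. \tag{2.1}$$

The values $\lambda\ge0$ satisfying (2.1) form an interval $\Lambda(X)$, possibly empty. We call $X$ a **stop** if $\Lambda(X)$ has positive length. In the representation $\bar X_b=A+D\bar\lambda$ of KSV this is the case $D=\mathcal O$. We write $X(\infty)$ for the efficient portfolio of largest mean.

A feasible direction at $X$ is a nonnegative combination of vectors $Z-X$ with $Z\in P$. If $X$ is efficient, (2.1) gives

$$W'\mathcal CX\ge0\quad\text{for every feasible direction $W$ at $X$ with }M'W=0. \tag{2.2}$$

**Lemma 2.1**

1) Different efficient portfolios have different means, and $X(\infty)$ is a stop. The kinks correspond to the stops other than $X(0)$ and $X(\infty)$.
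2) The mean is constant on the smallest face of $P$ containing a given stop.
3) The mean at a kink is the mean of a vertex, and is neither the smallest nor the largest of these. So if $P$ has $N\ge2$ vertices, there are at most $N-2$ kinks.

**Proof**

Let $v(\mu)$ be the least variance on $P$ at mean $\mu$. It is attained at a unique portfolio, and $v$ is convex and piecewise quadratic. We have $X=X(\lambda)$ iff $X$ attains $v(\mu(X))$ and $\lambda$ is a subgradient of $v$ at $\mu(X)$. Strictly between the endpoints of the e.f., the subgradients are positive and fill the interval between the one-sided derivatives. At the largest mean, every sufficiently large $\lambda$ is a subgradient. This proves 1).

If $W$ is parallel to the face in 2), both $W$ and $-W$ are feasible directions at the stop $X$. Hence $(2\mathcal CX-\lambda M)'W=0$ for two values of $\lambda$, and $M'W=0$. Statement 3) follows from 1) and 2). ∎

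## 3 Explicit covariance matrices and an obstruction

The first lemma makes many vertices stops at the same time.

**Lemma 3.1**

Let $P\subseteq[0,1]^n$ and let $V$ be a set of 0/1 vectors $Y$ in $P$. Let $z_1=M'Y$, and let $z_2,\dots,z_r$ be linear forms that are constant on $P$ (the case $r=1$ is allowed). Assume $z_1,\dots,z_r\ge1$ on $V$. Suppose that for each $k\le n$ there is a linear form $\varphi_k$ in $y_{k+1},\dots,y_n,z_1,\dots,z_r$ such that on $V$

$$\varphi_k>0\ \text{ if }y_k=0,\qquad \varphi_k<0\ \text{ if }y_k=1. \tag{3.1}$$

Then there is a positive definite $\mathcal C$ for which every point of $V$ is a stop.

**Proof**

Scale the forms so that $|\varphi_k|\ge3$ on $V$. Regard $\xi=(y_1,\dots,y_n,z_1,\dots,z_r)$ as $n+r$ independent variables, and write $\varphi_k=\sum_{l>k}b_{kl}\xi_l$, with $\varphi_k=0$ for $k>n$. Let $b=\max|b_{kl}|$, take $R\ge b+2$, and put

$$Q(\xi)=\sum_{k=1}^{n+r}R^{2k}\,\xi_k\bigl(\xi_k+\varphi_k(\xi)\bigr). \tag{3.2}$$

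With $\zeta_k=R^k\xi_k$ we have

$$Q=\|\zeta\|^2+\sum_{k<l}b_{kl}R^{k-l}\zeta_k\zeta_l\ \ge\ \Bigl(1-\frac b{R-1}\Bigr)\|\zeta\|^2 .$$

So $Y'\mathcal CY:=Q(Y,z_1(Y),\dots,z_r(Y))$ defines a positive definite matrix.

At a point $Y\in V$,

$$R^{-2k}\frac{\partial Q}{\partial\xi_k}=2\xi_k+\varphi_k+\sum_{j<k,\ j\le n}R^{2j-2k}b_{jk}y_j .$$

The last sum has absolute value at most $b/(R^2-1)<1$. For $k\le n$, the derivative $g_k=\partial Q/\partial\xi_k$ is therefore positive if $y_k=0$ and negative if $y_k=1$. Also $\bar\lambda=\partial Q/\partial z_1$ is positive.

Since $z_2,\dots,z_r$ are constant on $P$, the chain rule gives, for $\tilde Y\in P$,

$$(2\mathcal CY-\lambda M)'(\tilde Y-Y)=\sum_{k=1}^n\bigl(g_k+(\bar\lambda-\lambda)\mu_k\bigr)(\tilde y_k-y_k).$$

For all $\lambda$ near $\bar\lambda$ the first factor has the sign of $g_k$, so every term is nonnegative. By (2.1), $Y$ is a stop. ∎

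The second lemma goes in the opposite direction. Suppose that $P$ contains

$$X-F_1,\qquad X,\qquad X+F_2$$

and their three translates by $F_3$, where $F_1$ and $F_3$ are linearly independent. We call these six points an **obstruction** if the numbers $f_j=M'F_j$ satisfy

$$\max(f_1,f_2)<f_3<f_1+f_2. \tag{3.3}$$

All $f_j$ are then positive. The **inner points** of the obstruction are $X$, $X+F_3-F_1$, $X+F_2$ and $X+F_3$. Their means lie strictly between those of the other two points.

**Lemma 3.2**

For no positive definite $\mathcal C$ are all four inner points of an obstruction efficient.

**Proof**

Suppose they are. Put $E=F_3/f_3$, and for $j=1,2$ put

$$W_j=E-F_j/f_j,\qquad h_j(t)=W_j'\mathcal C(X+tE).$$

Then $M'W_j=0$, $W_1\ne0$, and the functions $h_j$ are affine. We apply (2.2) five times.

The direction $W_1$ is feasible at $X$, so $h_1(0)\ge0$. The direction $-W_1$ is feasible at

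$$X+F_3-F_1=X+(f_3-f_1)E+f_1W_1,$$

so $h_1(f_3-f_1)\le-f_1W_1'\mathcal CW_1<0$. As $0<f_3-f_1<f_2$, it follows that $h_1(f_2)<0$.

The direction $W_2$ is feasible at $X+F_2=X+f_2E-f_2W_2$, so $h_2(f_2)\ge0$.

Finally, $W_1-W_2=F_2/f_2-F_1/f_1$ is feasible at both $X$ and $X+F_3$. Hence $h_1-h_2$ is nonnegative at $0$ and at $f_3$, and therefore at $f_2$. This contradicts $h_1(f_2)<0\le h_2(f_2)$. ∎

## 4 Necessary and sufficient conditions for the maximal number of kinks

We use the variables $Y=KX$, which only rescales the axes and $\lambda$. Then (1.2) becomes $Y\in[0,1]^n$, $\sum y_j=K$. The vertices are the indicator vectors $e_S$ of the $K$-subsets $S$ of $\{1,\dots,n\}$. We write $e_j$ for a unit vector and $m(S)=\sum_{j\in S}\mu_j$.

Call $M$ **lexicographic** (for $K$) if the securities can be renumbered and given signs $\varepsilon_k=\pm1$ such that, for different $K$-subsets $S$ and $T$,

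$$\varepsilon_k\bigl(m(S)-m(T)\bigr)>0\quad\text{whenever }k=\max(S\triangle T)\text{ belongs to }S. \tag{4.1}$$

Thus the last security in which two portfolios differ decides which has the larger mean. The vector $\mu_j=2^j$ is lexicographic for every $K$.

**Theorem 4.1**

Under (1.2) the e.f. has at most $\binom nK-2$ kinks. For given $M$ the following are equivalent:

1) for some positive definite $\mathcal C$ there are exactly $\binom nK-2$ kinks;
2) for some positive definite $\mathcal C$ all equally weighted portfolios are efficient;
3) $M$ is lexicographic.

**Proof**

The bound is part of lemma 2.1. We show that 3) is sufficient and necessary for each of 1) and 2).

*Sufficient.* Adding a constant to all $\mu_j$ changes neither (4.1) nor the efficient portfolios, so assume $\mu_j\ge1$. We apply lemma 3.1 to the set of all vertices, with $z_1=M'Y$ and $z_2=\sum y_j$.

Fix $k$ and assign to each vertex the point $(\rho,\tau)$ with

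$$\rho=\sum_{j\le k}y_j=z_2-\sum_{l>k}y_l,\qquad 
\tau=\varepsilon_k\sum_{j\le k}\mu_jy_j=\varepsilon_k\Bigl(z_1-\sum_{l>k}\mu_ly_l\Bigr).$$

On the vertices with $y_k=0$, the number $\rho$ runs through an interval of integers. The largest $\tau$ for given $\rho$ is the sum $\alpha(\rho)$ of the $\rho$ largest numbers $\varepsilon_k\mu_j$ with $j<k$. The sequence $\alpha$ is concave.

On the vertices with $y_k=1$, the number $\rho$ also runs through an interval of integers. The smallest $\tau$ for given $\rho$, say $\beta(\rho)$, is $\varepsilon_k\mu_k$ plus the sum of the $\rho-1$ smallest of those numbers. The sequence $\beta$ is convex.

Where both are defined, $\alpha(\rho)$ and $\beta(\rho)$ are attained at vertices that agree beyond coordinate $k$. So $\alpha(\rho)<\beta(\rho)$ by (4.1), and the inequality persists under linear interpolation. The convex hull of the first group of points lies on or below the interpolated $\alpha$, and that of the second on or above the interpolated $\beta$. The hulls are thus disjoint, and an affine function of $(\rho,\tau)$ separates them strictly. Multiplying its constant term by $z_2/K=1$ gives a linear form $\varphi_k$ satisfying (3.1).

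By lemma 3.1 all vertices are stops for some $\mathcal C$. The two extreme ones are $X(0)$ and $X(\infty)$, and the others are kinks. This proves 1) and 2).

*Necessary.* Under either 1) or 2), lemma 2.1 shows that all vertex means are different and that all vertices, except perhaps the two extreme ones, are efficient. With lemma 3.2 we obtain:

$(*)$ the numbers $m(S)$, $|S|=K$, are all different, and no obstruction consists of vertices.

Property $(*)$ also holds for $-M$, as one sees by replacing $(X,F_1,F_2,F_3)$ with $(X+F_3,-F_2,-F_1,-F_3)$. It implies that two disjoint $r$-subsets have different sums when $1\le r\le\min(K,n-K)$, since the same elements complete both to $K$-subsets.

Consider any set $I$ of $k\ge2$ securities. Label them temporarily so that $\mu_1<\dots<\mu_k$, and put $r^*=\min(K,n-K,\lfloor k/2\rfloor)$. We claim that, either for $M$ or for $-M$ with the labels reversed,

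$$\mu_k+(\mu_1+\dots+\mu_{r-1})>\mu_{k-r}+\dots+\mu_{k-1}\qquad(1\le r\le r^*). \tag{4.2}$$

For $r=1$ this is trivial, so let $r^*\ge2$.

*Step 1: the case $r=2$.* If (4.2) fails for both $M$ and $-M$, then

$$\mu_2+\mu_3<\mu_1+\mu_k<\mu_{k-2}+\mu_{k-1}.$$

Hence $\mu_{j-1}+\mu_j<\mu_1+\mu_k<\mu_j+\mu_{j+1}$ for some $j$ with $3\le j\le k-2$. For this step, rename the securities $1,j-1,j,j+1,k$ as $1,\dots,5$. The successive gaps $d_1,\dots,d_4>0$ between their means satisfy

$$d_1<d_3+d_4,\qquad d_4<d_1+d_2.$$

Moreover $d_1\ne d_3$ and $d_2\ne d_4$, because disjoint pairs have different sums. Split the five securities into a triple $a<b<c$ and a pair $p<q$ as follows.

| Case | Triple | Pair | $\mu_b-\mu_a$ | $\mu_c-\mu_b$ | $\mu_q-\mu_p$ |
|---|---|---|---|---|---|
| $d_4>d_2$ | 1, 2, 4 | 3, 5 | $d_1$ | $d_2+d_3$ | $d_3+d_4$ |
| $d_1>d_3$ | 2, 4, 5 | 1, 3 | $d_2+d_3$ | $d_4$ | $d_1+d_2$ |
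| $d_4<d_2,\ d_1<d_3$ | 1, 3, 5 | 2, 4 | $d_1+d_2$ | $d_3+d_4$ | $d_2+d_3$ |

In each row the last three entries satisfy (3.3). Put $F_1=e_b-e_a$, $F_2=e_c-e_b$ and $F_3=e_q-e_p$. If $K\le n-3$, let $X$ hold $b$, $p$ and $K-2$ securities outside the five. If $K=n-2$, let $X$ hold all securities except $b$ and $q$, and interchange $F_1$ and $F_2$. Either way we get an obstruction consisting of vertices, contrary to $(*)$.

*Step 2: larger $r$.* Choose the sign of $M$ so that (4.2) holds for $r=2$. Suppose that it holds for some $r$ with $2\le r<r^*$ and fails for $r+1$. Put

$$F_1=\sum_{j=1}^{r-1}(e_{k-1-j}-e_j),\qquad F_2=e_{k-1-r}-e_r,\qquad F_3=e_k-e_{k-1}.$$

These vectors involve $2r+2$ different securities, and $0<f_2<f_1$. Inequality (4.2) for $r$ says $f_1<f_3$. Its failure for $r+1$ says $f_3<f_1+f_2$, equality being excluded by $(*)$.

Let $X$ hold security $r$, the securities $k-r,\dots,k-1$, and $K-r-1$ securities outside the $2r+2$. This is possible because $r+1\le\min(K,n-K)$. Again we have an obstruction consisting of vertices. This proves the claim.

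Two different $K$-subsets that agree outside $I$ differ by an exchange of disjoint $r$-subsets of $I$, with $r\le r^*$. By (4.2), one security of $I$ decides the comparison, always in the same direction, whenever it takes part in the exchange. Start with $I=\{1,\dots,n\}$, give this security the number $n$ and the appropriate sign, remove it, and repeat. The resulting numbering satisfies (4.1). ∎

**Remark 4.1.** For $\mu_j=2^j$ the construction is explicit. In (3.2) one may take

$$\varphi_k=3\Bigl((2^k-1)\frac{z_2}K-z_1+\sum_{l>k}2^ly_l\Bigr),\qquad R=2^{n+2}. \tag{4.3}$$

Indeed, $\sum_{l\le k}2^ly_l$ is at most $2^k-2$ if $y_k=0$ and at least $2^k$ if $y_k=1$. The resulting matrix is rational and computable in time polynomial in $n$.

**Remark 4.2.** A stop remains a stop if we add constraints that it satisfies. So for every polytope whose $N\ge2$ vertices are equally weighted portfolios of $K$ securities, the largest possible number of kinks is exactly $N-2$. This covers (1.2) together with limits on disjoint sectors, if those limits are multiples of $1/K$.

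## 5 The complexity of deciding differentiability

The input consists of $K$, a rational vector $M$ and a rational positive definite matrix $\mathcal C$. Let $L$ be its binary length.

**Theorem 5.1**

For the constraints (1.2) the following hold.

1) All kinks can be found in time $\binom nK L^{O(1)}$. If $M$ is integral, they can also be found in time polynomial in $L$ and $\max|\mu_j|$.
2) Deciding whether the e.f. is differentiable is coNP-complete, and counting its kinks is #P-complete. Both remain so if all $\mu_j$ are different.
3) Deciding whether a kink exists is W[1]-hard with parameter $K$. Unless the exponential time hypothesis fails, it cannot be done in time $f(K)L^{o(K)}$ for any computable $f$.

**Proof**

*Upper bounds.* A rational convex quadratic program can be solved exactly in polynomial time (M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan (1980)). So we can compute the endpoints of the e.f., and the efficient portfolio $X$ at any rational mean between them. For fixed $X$ the Kuhn-Tucker conditions are linear in $\lambda$ and the other multipliers, so linear programming yields $\Lambda(X)$. Thus a given mean can be tested for a kink in polynomial time.

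By lemma 2.1 only vertex means need be tested. For integral $M$ these are multiples of $1/K$ between $\min\mu_j$ and $\max\mu_j$. This proves 1). Since vertex means have polynomial length, it also places the existence of a kink in NP and the counting problem in #P.

*Lower bounds.* Consider the problem of whether a graph has an independent set of $K$ nodes. It is NP-complete (M.R. Garey and D.S. Johnson (1979)) and W[1]-hard (R.G. Downey and M.R. Fellows (1995)), and its counting version is #P-hard (L.G. Valiant (1979)). Under the exponential time hypothesis it has no algorithm running in time $f(K)\ell^{o(K)}$ on inputs of length $\ell$ (J. Chen et al. (2006)).

It therefore suffices to construct, in polynomial time and with the same $K$, a market with distinct expected returns whose kinks correspond one to one to the independent $K$-sets.

We may assume that $K\ge2$ and that the graph has at least $K$ nodes. Add two nodes adjacent to all other nodes, and number the nodes $1,\dots,p$ so that the new ones are $1$ and $p$. The independent $K$-sets do not change, and none contains $1$ or $p$.

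Each node $j$ gives a security with mean $2^j$ and scaled holding $y_j\in[0,1]$. Each edge $u=\{a,b\}$ gives a security with scaled holding $w_u\in[0,1]$. If there are $q$ edges, their means are $1/(q+1),\dots,q/(q+1)$. The holdings sum to $K$.

Let $\mathcal C_0$ be the matrix of remark 4.1 for the $p$ node securities, and define the variance by

$$Y'\mathcal C_0Y+\omega\sum_u w_u\psi_u(Y)+\eta\sum_u w_u^2,\qquad 
\psi_u(Y)=\frac3K\sum_{j=1}^py_j-2y_a-2y_b. \tag{5.1}$$

To fix the constants, let $\gamma$ be twice the sum of the absolute entries of $\mathcal C_0$, so that $|(2\mathcal C_0Y)_j|\le\gamma$ on $[0,1]^p$. Let $\Psi$ be the matrix with rows $\psi_u$, and put

$$\omega=2^{p+1}\gamma,\qquad \eta=\gamma+(K+2)\omega+\omega^2\operatorname{tr}(\Psi\mathcal C_0^{-1}\Psi').$$

The Schur complement $\eta I-\frac14\omega^2\Psi\mathcal C_0^{-1}\Psi'$ is positive definite, hence so is (5.1). All data are computable in polynomial time.

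Every edge of the feasible polytope exchanges two securities, and all expected returns differ. By lemma 2.1 every stop is therefore a vertex. There are two kinds of vertices.

a) *Some $w_u$ equals $1$.* Then $y_j=0$ for some node $j$. On the feasible set $\psi_u\ge-4$, and all coefficients of the forms $\psi$ have absolute value at most $2$. So the derivative of (5.1) with respect to $w_u$ is at least $2\eta-4\omega$, and that with respect to $y_j$ is at most $\gamma+2K\omega$, which is smaller. Moving a little capital from $u$ to $j$ lowers the variance and raises the mean. The vertex is not efficient.

b) *All $w_u$ vanish and $Y=e_S$.* The set $S=\{p-K+1,\dots,p\}$ gives $X(\infty)$; it is neither a kink nor independent. Let $S$ be any other set. The gradient of (5.1) has components $g_j=(2\mathcal C_0e_S)_j$ and $g_u=\omega\psi_u(e_S)$. Condition (2.1) reads

$$g_l\ge g_j+\lambda(\mu_l-\mu_j)\quad\text{for every $j\in S$ and every security $l\notin S$.} \tag{5.2}$$

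The inequalities in which $l$ is a node define the interval $\Lambda_0(e_S)$ of the market without edge securities. By remark 4.1 it has positive length. Some node $l\notin S$ exceeds some $j\in S$, and then $\mu_l-\mu_j\ge2$. So $\lambda\le\gamma$ on $\Lambda_0(e_S)$.

For these $\lambda$ the right side of (5.2) has absolute value at most $\gamma+2^p\gamma<\omega$. Now $\psi_u(e_S)=-1$ if $u\subseteq S$, and $\psi_u(e_S)\ge1$ otherwise. Hence

$$\Lambda(e_S)=\begin{cases}\Lambda_0(e_S)&\text{if $S$ is independent,}\\ \emptyset&\text{otherwise.}\end{cases}$$

In the market without edge securities, $X(0)$ holds $\{1,\dots,K\}$, which is not independent. So $0\notin\Lambda(e_S)$ for independent $S$, and these stops are kinks.

The kinks are thus exactly the independent $K$-sets. ∎

**Remark 5.1.** The hardness carries over to the general model $\mathcal AX=B$, $X\ge\mathcal O$ of KSV. Introduce slack variables $s_j=1/K-x_j$ with expected return zero, and add $\sum_j(x_j+s_j-\frac1K\sum_lx_l)^2$ to the variance. This term vanishes on the feasible set and keeps the matrix positive definite. A common rescaling makes all variables sum to $1$.

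## 6 Relations with the literature

That the securities held at a kink have equal expected returns, under the budget and nonnegativity constraints, goes back to P.H. Dybvig (1984). Conditions for the converse are studied by J. Vörös (1987), by KSV, and by J. Vörös, J. Kriens and L.W.G. Strijbosch (1999). Lemma 2.1 restates their basic observations for a polytope and is not claimed as new. Those results concern one point of the e.f. at a time, whereas theorems 4.1 and 5.1 concern its whole set of kinks.

Exponentially long parametric paths are well known. For linear programs see K.G. Murty (1980), and N. Amenta and G.M. Ziegler (1999) for Goldfarb's cube and related polytopes. The rapidly growing weights in (3.2) borrow the separation of scales used in such examples. There, however, the polytope is deformed to suit the objective. On the fixed polytope (1.2), a linear objective $\sum(c_j-\lambda\mu_j)x_j$ selects the $K$ smallest coefficients, so its optimal value has at most $\binom n2$ breakpoints.

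For quadratic programs, B. Gärtner, M. Jaggi and C. Maria (2012) and J. Mairal and B. Yu (2012) construct exponentially many bends in the solution paths of the support vector machine and the lasso. T. Schmelzer and T. Hastie (2026) relate lasso paths to Markowitz's algorithm. Bends correspond to corner portfolios, at which the e.f. may well be differentiable, so these bounds do not count kinks.

The idea of letting a path run through the candidate solutions of a hard problem appears in Y. Disser and M. Skutella (2019). X. Li, K. Liu and K. You (2026) show that computing the Lipschitz constant of the solution of a parametric quadratic program is hard, even with one parameter. We know of no earlier hardness result for differentiability of the e.f.

Our results describe the worst case, and the matrices (3.2) are very badly conditioned. We have not determined the exact maximum for a fully invested portfolio with unequal limits, or with a common limit not of the form $1/K$.

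## 7 Position limits with one riskless asset

As in the last section of KSV, let the investor lend or borrow any amount at the rate $i$. We add the limits

$$0\le x_j\le c_j\qquad(j=1,\dots,n), \tag{7.1}$$

where now $n\ge1$ and the $c_j>0$ are arbitrary. Put $y_j=x_j/c_j$ and $a_j=c_j(\mu_j-i)$. The problem becomes (1.1) on $P=[0,1]^n$ with mean vector $(a_1,\dots,a_n)$. Write $a(S)=\sum_{j\in S}a_j$. Here $X(0)=0$, so every other efficient portfolio has positive excess mean.

**Lemma 7.1**

Let $S_1,\dots,S_r$, $r\ge2$, be different nonempty sets that cover all elements of their union $T$ equally often. If $a(S_k)\le a(T)$ for all $k$, the portfolios $e_{S_k}$ are not all efficient.

**Proof**

Suppose they are. Then $a(S_k)>0$. Put $Z_k=e_{S_k}/a(S_k)$ and $Z=e_T/a(T)$.

The vector $Z-Z_k$ has excess mean zero, is nonpositive on $S_k$, and is nonnegative elsewhere. It is therefore a feasible direction at $e_{S_k}$, and (2.2) gives $(Z-Z_k)'\mathcal CZ_k\ge0$. Hence $Z'\mathcal CZ\ge Z_k'\mathcal CZ_k$ for all $k$.

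By the covering assumption, $Z$ is a convex combination of the different points $Z_k$, with positive weights proportional to $a(S_k)$. This contradicts strict convexity of the variance. ∎

Positive numbers are called **superincreasing** if, in increasing order, each exceeds the sum of its predecessors.

**Theorem 7.1**

With one riskless asset and the limits (7.1), the e.f. has at most $2^{n-1}-1$ kinks.

If all $\mu_j>i$, some positive definite $\mathcal C$ attains this number iff the numbers $c_j(\mu_j-i)$ are superincreasing after a suitable one is deleted. Whenever it is attained in such a market, there is one security that is held at its limit at every kink.

**Proof**

If some $a_j=0$, there are at most $2^{n-1}$ vertex means, and the bound follows from lemma 2.1. Otherwise all stops are vertices. Let $\mathcal F$ be the family of nonempty sets $S$ for which $e_S$ is a stop.

By lemma 7.1 with $r=2$, no two members of $\mathcal F$ are disjoint. So $\mathcal F$ contains at most one set from each complementary pair, and $|\mathcal F|\le2^{n-1}$; this is the elementary bound for intersecting families in P. Erdős, C. Ko and R. Rado (1961). If $\mathcal F$ is empty there are no kinks. If not, one member gives $X(\infty)$ and there are $|\mathcal F|-1$ kinks. This proves the bound.

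From now on let all $a_j>0$.

*Necessary.* If $|\mathcal F|=2^{n-1}$, then $\mathcal F$ contains exactly one set from each complementary pair. We use the familiar three-block argument for ultrafilters.

Suppose that a minimal member of $\mathcal F$ splits into nonempty sets $T_1$ and $T_2$, and let $T_3$ be its complement. As $T_1,T_2\notin\mathcal F$, the three sets $T_1\cup T_2$, $T_2\cup T_3$ and $T_1\cup T_3$ belong to $\mathcal F$. They cover every element twice, contrary to lemma 7.1. So $\mathcal F$ contains a singleton, say $\{n\}$, and consists of all sets containing $n$.

Different stops have different means, so all subset sums of $a_1,\dots,a_{n-1}$ differ. Number these increasingly. If they are not superincreasing, let $l$ be the first index with $a_l<a_1+\dots+a_{l-1}$. Then $l\ge3$, and

$$F_1=e_1+\dots+e_{l-2},\qquad F_2=e_{l-1},\qquad F_3=e_l,\qquad X=F_1+e_n$$

satisfy $f_1<f_2<f_3<f_1+f_2$. This is an obstruction all of whose points are stops, contrary to lemma 3.2.

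*Sufficient.* Let $a_1<\dots<a_{n-1}$ be superincreasing, and multiply all $a_j$ by a positive constant so that $a_n\ge1$. Choose $\theta_k$ with $a_1+\dots+a_{k-1}<\theta_k<a_k$. Let $V$ consist of the vertices with $y_n=1$, and let $z_1=\sum a_jy_j$. The forms

$$\varphi_n=-z_1,\qquad \varphi_k=\theta_ky_n-z_1+\sum_{l>k}a_ly_l\quad(k<n)$$

satisfy (3.1). By lemma 3.1 all $2^{n-1}$ points of $V$ are stops for some positive definite $\mathcal C$. All but $X(\infty)$ are kinks. ∎

## References

Amenta N. and Ziegler G.M. (1999), Deformed products and maximal shadows of polytopes, Contemporary Mathematics 223, p. 57-90.

Chen J., Huang X., Kanj I.A. and Xia G. (2006), Strong computational lower bounds via parameterized complexity, Journal of Computer and System Sciences 72, p. 1346-1367.

Disser Y. and Skutella M. (2019), The simplex algorithm is NP-mighty, ACM Transactions on Algorithms 15, article 5.

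Downey R.G. and Fellows M.R. (1995), Fixed-parameter tractability and completeness II: On completeness for W[1], Theoretical Computer Science 141, p. 109-131.

Dybvig P.H. (1984), Short sales restrictions and kinks on the mean variance frontier, Journal of Finance 39, p. 239-244.

Erdős P., Ko C. and Rado R. (1961), Intersection theorems for systems of finite sets, Quarterly Journal of Mathematics 12, p. 313-320.

Garey M.R. and Johnson D.S. (1979), Computers and Intractability, W.H. Freeman, San Francisco.

Gärtner B., Jaggi M. and Maria C. (2012), An exponential lower bound on the complexity of regularization paths, Journal of Computational Geometry 3, p. 168-195.

Kozlov M.K., Tarasov S.P. and Khachiyan L.G. (1980), The polynomial solvability of convex quadratic programming, USSR Computational Mathematics and Mathematical Physics 20(5), p. 223-228.

Kriens J., Strijbosch L.W.G. and Vörös J., Differentiability properties of the efficient $(\mu,\sigma^2)$-set in the Markowitz portfolio selection method, Tilburg University and Janus Pannonius University.

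Li X., Liu K. and You K. (2026), APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862.

Mairal J. and Yu B. (2012), Complexity analysis of the lasso regularization path, Proceedings of the 29th International Conference on Machine Learning.

Markowitz H.M. (1987), Mean-Variance Analysis in Portfolio Choice and Capital Markets, Basil Blackwell.

Murty K.G. (1980), Computational complexity of parametric linear programming, Mathematical Programming 19, p. 213-219.

Schmelzer T. and Hastie T. (2026), The critical line algorithm and the constrained LASSO: one curve, two literatures, arXiv:2609.25704.

Valiant L.G. (1979), The complexity of enumeration and reliability problems, SIAM Journal on Computing 8, p. 410-421.

Vörös J. (1987), The explicit derivation of the efficient portfolio frontier in the case of degeneracy and general singularity, European Journal of Operational Research 32, p. 302-310.

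Vörös J., Kriens J. and Strijbosch L.W.G. (1999), A note on the kinks at the mean variance frontier, European Journal of Operational Research 112, p. 236-239.
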